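\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[most]{tcolorbox}
\newtcolorbox{keybox}{colback=blue!5,colframe=black,boxrule=0.5pt,arc=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pol}{\mathcal P}

\title{Exact Fourier Analysis on the Boolean Hypercube:\\ Classification of All Measures with Orthogonal Hoeffding Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hoeffding functional decomposition extends the Fourier expansion of pseudo-Boolean functions to dependent inputs, but its levels are in general not orthogonal. Parseval's identity then fails, and low-order least squares does not recover the low-order components. We determine all probability measures on $\{0,1\}^d$, in every dimension and with arbitrary support, whose levels are orthogonal. Up to constant, repeated and negated coordinates, they are the products of four kinds of factors: arbitrary measures on \emph{trees}, which include one-hot encodings; P\'olya \emph{urns}, which include slices; zero-field Ising \emph{rings}; and \emph{exceptional} measures on three or four bits. Earlier classifications assumed exchangeability. For every measure in the list we construct an orthogonal Fourier basis made of products of affine functions, with a fast transform. For every other measure, the best additive approximation of some model must use features that the model ignores.
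\end{abstract}

\section{Introduction}

Under the uniform measure, a function $f:\{0,1\}^d\to\mathbb R$ splits into homogeneous parts of degrees $0,\dots,d$. Much of Boolean Fourier analysis \cite{odonnell} rests on two properties of this splitting. It is \emph{local}: the parts of $f$ involve only the variables on which $f$ depends. It is also \emph{orthogonal}: Parseval's identity holds, and truncation gives the best approximation of each degree.

Ferrere et al.\ \cite{source} ask how this theory can be carried over to an arbitrary measure. They identify the Fourier expansion with the Hoeffding functional decomposition (HFD), and obtain an explicit basis by dividing each parity function by a marginal probability. Their expansion is local, but terms of different degrees need not be orthogonal. This matters in practice, because their algorithm fits the low-order terms by least squares, and such a fit returns the true components only under orthogonality.

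This paper determines exactly when locality and orthogonality hold together. We assume no symmetry, no weak dependence and no condition on the support.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Complete classification.} We list all measures on the hypercube whose Hoeffding levels are orthogonal (Theorem~\ref{thm:main}). To our knowledge, the only previous classification of this kind for binary variables is that of El-Dakkak and Peccati \cite{edp}, for infinite exchangeable sequences.
\item \textbf{Explicit Fourier basis.} One product formula gives an orthogonal basis of every level for every measure in the list. The transform costs $O(d2^d)$ operations, like the Walsh--Hadamard transform (Theorem~\ref{thm:basis}).
\item \textbf{Consequences.} The same list describes the binary vectors with linear conditional expectations, the measures under which additive surrogates never need irrelevant features, and the positive measures whose Gibbs sampler preserves polynomial degree.
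\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} states the problem. Section~\ref{sec:main} contains the main results, Section~\ref{sec:cons} their consequences, and Section~\ref{sec:discussion} a discussion. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The decomposition of Hoeffding \cite{hoeffding} was extended to dependent inputs, under hierarchical orthogonality, by Stone \cite{stone}, Hooker \cite{hooker} and Chastaing et al.\ \cite{chastaing}. Explicit bases are now available for Boolean \cite{source}, categorical \cite{categorical} and continuous \cite{continuous} inputs. These works prove orthogonality of nested components, and of all components under independence. They do not determine when different orders are orthogonal.

That question has been studied under exchangeability. Orthogonality holds for sampling without replacement \cite{bg} and for generalized urn sequences \cite{peccati}, and the slice has explicit orthogonal bases \cite{srinivasan,filmus}. For symmetric statistics of a non-deterministic infinite exchangeable binary sequence, it holds only in the i.i.d.\ and P\'olya cases \cite{edp}. See \cite{edpp} for larger alphabets and \cite{lumping} for a recent use of this result. For Markov random fields, Kanade and Mossel \cite{km} propose the eigenfunctions of the Gibbs sampler as a Fourier basis, while \cite{klmm,cgmv} prove influence and approximation theorems without an explicit orthogonal basis.

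Our proof goes through linear conditional expectations. Requiring linearity given every linear statistic leads to spherical and elliptical laws \cite{eaton}. We condition only on sets of coordinates. The linearity of urns is classical \cite{zabell}, as is that of the one-dimensional Ising model \cite{glauber,bryc}. Binary vectors that are linear along one fixed ordering form a much larger family \cite{qaqish}. The main new point here is that our list is exhaustive.

\section{Background}\label{sec:background}

\paragraph{Notations.}
Let $\mathbf X$ have law $\PP$ on $\{0,1\}^d$, with mass function $p$ and marginals $p_S$. We mostly use the signs $Z_i=(-1)^{X_i}$, so that the parity functions are $\chi_S=\prod_{i\in S}Z_i$. We write $\mathbf Z_{-i}$ for the vector without its $i$th coordinate. In $L^2(\PP)$, let $L_T$ be the space of functions of $\mathbf Z_T$, and let $\Pol_k(T)$ be the space of polynomials of degree at most $k$ in $\mathbf Z_T$. The orthogonal projection onto $\Pol_k=\Pol_k([d])$ is $\Pi_k$.

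A set $S$ is \emph{shattered} if $p_S>0$ everywhere. Two coordinates \emph{cross} if they form a shattered pair. A \emph{layer} is a set of the form $\{|\mathbf x|=r\}$, where $|\mathbf x|=\sum_ix_i$. A measure is \emph{symmetric} if it is invariant under $\mathbf z\mapsto-\mathbf z$.

\paragraph{Hoeffding Decomposition.}
Let $V_S$ be the set of functions in $L_S$ that are orthogonal to $L_T$ for all $T\subsetneq S$. An HFD of $f$ is an expansion $f=\sum_Sf_S$ with $f_S\in V_S$. The scaled parity functions of \cite{source} are
\[
\psi_S=\frac{\chi_S}{2^{|S|}\,p_S}.
\]
The following lemma is proved in \cite{source} under full support.

\begin{lemma}\label{lem:VS}
If $S$ is shattered then $V_S=\operatorname{span}(\psi_S)$. Otherwise $V_S=\{0\}$. Moreover, $\Pol_k(T)=\sum_{S\subseteq T,\,|S|\le k}V_S$.
\end{lemma}

Thus every function has an HFD, although it need not be unique.

\paragraph{Problem Formulation.}
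The $k$th \emph{level} is the space $W_k=\sum_{|S|=k}V_S$.

\begin{keybox}
\begin{definition}
$\PP$ is a \emph{Parseval measure} if the levels $W_0,\dots,W_d$ are mutually orthogonal.
\end{definition}
\end{keybox}

For such a measure, the parts $f^{=k}=\sum_{|S|=k}f_S$ do not depend on the choice of HFD, and $\|f\|^2=\sum_k\|f^{=k}\|^2$. Our goal is to find all Parseval measures.

No other local system of functions would give a larger class. Suppose that $(b_R)_{R\subseteq S}$ spans $L_S$ for every $S$, and that $b_S\perp b_T$ whenever $|S|\ne|T|$. Then $b_S$ spans $V_S$, so $\PP$ is Parseval.

\section{Parseval Measures}\label{sec:main}

We first reduce the problem to degree one.

\begin{keybox}
\begin{theorem}[Equivalent Formulations]\label{thm:equiv}
For any $\PP$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\PP$ is Parseval.
\item[(ii)] Every HFD of every $f$ satisfies $\sum_{|S|\le k}f_S=\Pi_kf$ for all $k$.
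\item[(iii)] $\Pi_1L_T\subseteq\Pol_1(T)$ for all $T$.
\item[(iv)] $\PP$ is \emph{linear}: $\E[Z_i\mid\mathbf Z_T]\in\Pol_1(T)$ for all $i$ and $T$.
\item[(v)] $\E[f\mid\mathbf Z_T]\in\Pol_k(T)$ for all $k$, all $f\in\Pol_k$ and all $T$.
\end{enumerate}
\end{theorem}
\end{keybox}

We now describe the building blocks, writing $n$ for the number of coordinates of a block.

\subsection{Full Support Setting}

Three kinds of blocks occur under full support. We include their boundary cases in the definitions.

\paragraph{Urns.}
Let $a\in[0,1]$, and let $\tau\in\mathbb R$ satisfy $1+t\tau>0$ for $0\le t<n$. Whenever the weights
\begin{equation}\label{eq:urn}
p(\mathbf x)=\frac{\prod_{t=0}^{|\mathbf x|-1}(a+t\tau)\;\prod_{t=0}^{n-|\mathbf x|-1}(1-a+t\tau)}{\prod_{t=0}^{n-1}(1+t\tau)}
\end{equation}
are nonnegative, they define an \emph{urn}. The case $\tau>0$ is P\'olya's urn. The case $\tau=-1/n$, $a=r/n$ is the uniform measure on a layer, also called a slice.

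\paragraph{Rings.}
A \emph{ring} is a measure of one of the two forms
\[
p(\mathbf z)\propto\exp\Big(\sum_{i=1}^nJ_iz_iz_{i+1}\Big)\ \text{ with }z_{n+1}=z_1,
\qquad
p(\mathbf z)\propto\exp\Big(\sum_{i=0}^nJ_iz_iz_{i+1}\Big)\ \text{ with }z_0=z_{n+1}=1,
\]
with arbitrary real couplings $J_i$. The second is a ring of the first form conditioned on one spin. Equivalently, it is an Ising path with fields only at its two ends.

\paragraph{Exceptional Measures.}
A measure of type $E_3$ has three pairwise crossing coordinates. For some reals $r_1,r_2,r_3,\lambda$ and all $\{i,j,k\}=\{1,2,3\}$, it satisfies
\begin{equation}\label{eq:E3}
\E[Z_i\mid Z_j,Z_k]=\frac{r_i+r_ks_jZ_j+r_js_kZ_k}{s_i},\qquad s_i=\sqrt{1+\lambda(1-r_i^2)}>0 .
\end{equation}
Such a measure exists whenever the right-hand sides stay in $(-1,1)$ (Remark~\ref{rem:E3}).

A measure of type $E_4$ has four coordinates. Call a vertex $\mathbf v$ \emph{even} if $v_1v_2v_3v_4=1$. Choose numbers $\theta_{\mathbf v}=\theta_{-\mathbf v}\in[0,1)$ on the eight even vertices, with sum $4$, and set
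\begin{equation}\label{eq:E4}
p(\mathbf v)\propto\begin{cases}\theta_{\mathbf v}/(1-\theta_{\mathbf v})&\text{if $\mathbf v$ is even,}\\ 1&\text{if $\mathbf v$ is odd.}\end{cases}
\end{equation}

\subsection{Non-Full Support Setting}

Sparse supports bring one new kind of block and two limiting cases.

\paragraph{Trees.}
A \emph{tree} is any measure under which no two coordinates cross. Its weights are arbitrary. The coordinates then record on which side of each edge of a tree a random vertex lies \cite{buneman}. The one-hot encoding of a categorical feature corresponds to a star, and the threshold encoding of an ordinal feature to a path.

\paragraph{Frozen Measures.}
For $n\ge3$, let $\mathcal C_n$ be the set of sign vectors with at most one sign change along $1,\dots,n$. It is an induced cycle of length $2n$ in the hypercube. A \emph{frozen ring} is a symmetric measure with support $\mathcal C_n$. A \emph{frozen $E_4$} is a symmetric measure whose support is the set of six vertices with $z_1+z_2+z_3+z_4=0$.

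\medskip
To \emph{reduce} a measure, delete its constant coordinates and keep one coordinate from each class of equal or opposite coordinates.

\begin{keybox}
\begin{theorem}[Classification]\label{thm:main}
A probability measure on $\{0,1\}^d$ is Parseval if and only if, after reduction and after permuting and negating coordinates, it is a product of
\begin{enumerate}
\item trees,
\item urns,
\item rings and frozen rings,
\item measures of type $E_3$, $E_4$ and frozen $E_4$.
\end{enumerate}
Under full support, only urns, rings, $E_3$ and $E_4$ are needed.
\end{theorem}
\end{keybox}

\paragraph{Idea of the Proof.}
Computing a conditional covariance in two ways gives a quadratic identity on the support. If that identity holds as an identity of polynomials, the partial correlation graph of each block is a path, a cycle or a clique, and the parameters can be solved for. Otherwise the support lies on a quadric. We show by induction that it then contains a pair with three values, a hexagon, or two adjacent layers. Each of these configurations determines the whole block that contains it.

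\subsection{Computational Perspective}

Within a level, the functions $\psi_S$ need not be orthogonal, or even linearly independent. We build an orthogonal basis one variable at a time, as is classical for orthogonal polynomials on the simplex \cite{dunklxu}.

For $q\ge0$ on $\{\pm1\}^t$, define three functions on $\{\pm1\}^{t-1}$:
\[
q^0(\mathbf y)=q(\mathbf y,1)+q(\mathbf y,-1),\qquad
m_q(\mathbf y)=\frac{q(\mathbf y,1)-q(\mathbf y,-1)}{q^0(\mathbf y)},\qquad
q^1=(1-m_q^2)\,q^0 .
\]
The value of $m_q$ is arbitrary where $q^0=0$. Given $S\subseteq[d]$, start from $q_{d,S}=p$. Let $q_{t-1,S}$ be $q_{t,S}^1$ if $t\in S$, and $q_{t,S}^0$ otherwise.

\begin{keybox}
\begin{theorem}[Fourier Basis and Fast Transform]\label{thm:basis}
Let $\PP$ be Parseval. Then every $m_{q_{t,S}}$ can be chosen affine, and the functions
\[
\phi_S(\mathbf z)=\prod_{t\in S}\big(z_t-m_{q_{t,S}}(z_1,\dots,z_{t-1})\big)
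\]
are pairwise orthogonal, with $\|\phi_S\|^2=q_{0,S}$. Those with $|S|=k$ and $q_{0,S}>0$ form a basis of $W_k$. All coefficients of $f$ can be computed from the tables of $f$ and $p$ in $O(d2^d)$ arithmetic operations.
\end{theorem}
\end{keybox}

For the uniform measure, $\phi_S=\chi_S$. In general $\phi_S$ may involve coordinates outside $S$.

\section{Consequences}\label{sec:cons}

\paragraph{Feature Attribution.}
Under full support, the exact HFD assigns nothing to a feature that the model ignores \cite{source}. The truncated estimator of \cite{source}, without its penalty, computes $\Pi_kf$. By Theorem~\ref{thm:equiv}, it recovers the truncated HFD for all $f$ and $k$ exactly for the measures of Theorem~\ref{thm:main}. Outside that list, the failure already occurs at $k=1$.

\begin{corollary}\label{cor:xai}
If $\PP$ is not in the list, there is a shattered set $S$ with $|S|\ge2$ such that the best additive approximation of the pure interaction $\psi_S$ cannot be written as an additive function of $\mathbf X_S$.
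\end{corollary}

\paragraph{Common Input Models.}
One-hot encodings and Ising models are two of the motivating examples in \cite{source}.

\begin{corollary}\label{cor:models}
\begin{enumerate}
\item[(a)] Consider categorical features with at least three values each, all of whose combinations have positive probability. Their one-hot encoding is Parseval if and only if they are mutually independent.
\item[(b)] An Ising model with nonzero couplings on a connected graph with $d\ge5$ vertices is Parseval if and only if the graph is a path or a cycle and the field vanishes at every vertex of degree two.
\end{enumerate}
\end{corollary}

\paragraph{Gibbs Samplers.}
The next result says when the spectral basis of \cite{km} is compatible with polynomial degree.

\begin{corollary}\label{cor:gibbs}
Let $\PP$ have full support, and let $G=\frac1d\sum_i\E[\,\cdot\mid\mathbf Z_{-i}]$. The following are equivalent: $\PP$ is in the list; every $\Pol_k$ is spanned by eigenfunctions of $G$; every $\E[Z_i\mid\mathbf Z_{-i}]$ is affine.
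\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
A Fourier analysis that is both local and orthogonal across degrees exists for products of trees, urns, rings and the exceptional measures, and for no other reduced measure on the hypercube. On these measures it has an explicit basis and a fast transform. On all others, the Hoeffding components and the low-order least-squares fit are different objects, and an explanation method has to choose between them.

\paragraph{Limitations \& Future Work.}
We treat exact orthogonality and give no bound on its failure for measures outside the list. The rigidity we prove is also specific to binary features. On any graph, give feature $i$ one centered function $g_{ij}$ for each neighbor $j$, with $|g_{ij}|<1$ and with disjoint supports. The density $\prod_{ij}(1+g_{ij}(x_i)g_{ji}(x_j))$, taken over the edges, has marginals of the same form and additive conditional densities $1+\sum_jg_{ij}g_{ji}$. Its levels are therefore orthogonal, by the proof of Theorem~\ref{thm:equiv}. The classification for categorical and continuous features remains open.

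\appendix
\section{Proofs}

\subsection{Linear Measures}

\begin{proof}[Proof of Lemma~\ref{lem:VS}]
Let $f\in L_S$, and extend $fp_S$ by zero to $\{\pm1\}^S$. Then $f\in V_S$ if and only if $\sum_{\mathbf z}fp_S\chi_T=0$ for all $T\subsetneq S$, that is, if and only if $fp_S$ is a multiple of $\chi_S$. If $p_S$ vanishes somewhere, the multiple is zero. Induction gives $L_S=\sum_{R\subseteq S}V_R$, and $\Pol_k(T)$ is the sum of the spaces $L_S$ with $S\subseteq T$ and $|S|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(i)$\Rightarrow$(ii). This holds because $\Pol_k=W_0+\dots+W_k$.

(ii)$\Rightarrow$(iii). A function in $L_T$ has an HFD that uses only subsets of $T$.

(iii)$\Rightarrow$(iv). Let $f\in L_T$ be orthogonal to $\Pol_1(T)$. Then $\|\Pi_1f\|^2=\langle f,\Pi_1f\rangle=0$. So $f$ is orthogonal to $Z_i$, and hence to $\E[Z_i\mid\mathbf Z_T]$. The latter therefore lies in $\Pol_1(T)$.

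(iv)$\Rightarrow$(v). Take $i\notin T$ and write $f=g+Z_ih$, where $g$ and $h$ are polynomials in $\mathbf Z_{-i}$ of degrees at most $k$ and $k-1$. Then $\E[f\mid\mathbf Z_{-i}]=g+\E[Z_i\mid\mathbf Z_{-i}]\,h$ lies in $\Pol_k([d]\setminus\{i\})$. The law of $\mathbf Z_{-i}$ is again linear, so we can remove the coordinates outside $T$ one at a time.

(v)$\Rightarrow$(i). Let $f\in V_S$ and $|S|<|T|$. Then $\E[f\mid\mathbf Z_T]\in\Pol_{|T|-1}(T)$, and this space is orthogonal to $V_T$.
\end{proof}

It remains to classify linear measures. We call a measure \emph{irreducible} if it is not the product of two marginals on nonempty sets of coordinates.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Linearity is preserved by taking marginals or products, by conditioning on the values of some coordinates, by permuting or negating coordinates, and by adding a constant coordinate or a copy of a coordinate.
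\item[(b)] A linear measure is determined by its means and covariances.
\item[(c)] Under a linear measure, if $\mathbf Z_J$ and $\mathbf Z_{J^c}$ are uncorrelated, then they are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition. For (b), $\E[Z_t\mid Z_1,\dots,Z_{t-1}]$ is the least-squares affine regression, which the first two moments determine. It determines the conditional law of the sign $Z_t$. For (c), the product of the two marginals is linear and has the same first two moments, so (b) applies.
\end{proof}

We will often use two facts: every function of one sign is affine, and every odd function of two signs is linear. In particular, every measure on two bits is linear, and so is every symmetric measure on three bits.

\begin{proposition}\label{prop:suff}
All measures in Theorem~\ref{thm:main} are linear.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(a), it suffices to treat the blocks.

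\emph{Trees.} If $(Z_i,Z_j)$ misses the value $(\epsilon,\epsilon')$, then $(Z_i+\epsilon)(Z_j+\epsilon')=0$. So $Z_iZ_j$ is affine in $(Z_i,Z_j)$, and $L_T=\Pol_1(T)$ for all $T$.

\emph{Urns.} Summing \eqref{eq:urn} over one coordinate gives the same formula with $n-1$. Hence, for $i\notin T$,
\begin{equation}\label{eq:urnreg}
\E[X_i\mid\mathbf X_T]=\frac{a+\tau|\mathbf X_T|}{1+\tau|T|}.
\end{equation}

\emph{Rings.} For the first form, $\E[Z_i\mid\mathbf Z_T]$ depends only on the nearest observed spin on each side of $i$, and it is odd by symmetry. The second form is obtained by conditioning.

\emph{Frozen rings.} Marginals on three or more coordinates are frozen rings, so we may take $T=[n]\setminus\{i\}$. Put $z_0=-z_n$ and $z_{n+1}=-z_1$. If $z_{i-1}=z_{i+1}$, then $z_i$ has the same value. Otherwise $z_{i+1}$ determines all of $\mathbf z_T$. So the conditional mean is a function of the two neighbors, and it is odd.

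\emph{Exceptional measures.} For $E_3$, use \eqref{eq:E3}. The other two types are symmetric, so only $|T|=3$ needs checking. For frozen $E_4$, $Z_i=-\sum_{j\ne i}Z_j$. For $E_4$, let $m(\mathbf y)=\E[Z_i\mid\mathbf Z_{-i}=\mathbf y]$, and let $\mathbf v$ be the even vertex extending $\mathbf y$. Then
\begin{equation}\label{eq:cubic}
y_1y_2y_3\,m(\mathbf y)=2\theta_{\mathbf v}-1 .
\end{equation}
Since $m$ is odd, it is affine if and only if its cubic coefficient vanishes, that is, if and only if $\sum\theta_{\mathbf v}=4$.
\end{proof}

\subsection{Full Support}

A measure has a \emph{quadratic relation} if a nonzero multilinear polynomial of degree at most two vanishes on its support. A \emph{hexagon} is a triple of coordinates whose support is the three-dimensional cube minus two antipodal vertices. Up to negations, this support is $\mathcal C_3$.

The next proposition proves Theorem~\ref{thm:main} under full support. We state it under weaker hypotheses for later use.

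\begin{proposition}\label{prop:generic}
Let $\PP$ be an irreducible linear measure on $n\ge2$ bits. Suppose that all pairs cross, that there is no hexagon, and that no proper marginal has a quadratic relation. Then, up to permutations and negations, $\PP$ is an urn, a ring, or of type $E_3$ or $E_4$.
\end{proposition}

\begin{proof}
Put $z_0=1$, so that affine functions become linear forms.

\emph{Step 1: the covariance matrix is invertible.} Otherwise $Z_i=\ell(\mathbf Z_{-i})$ for some $i$ and some form $\ell=\sum_k\ell_kz_k$. The polynomial $\ell^2-1$ then vanishes on the support of a proper marginal, so $\ell_k\ell_l=0$ for all $k\ne l$. Thus $Z_i$ is constant or equals some $\pm Z_k$, which is impossible as all pairs cross.

Let $K$ be the inverse covariance matrix. Put $s_i=\sqrt{K_{ii}}$, $R_{ij}=-K_{ij}/(s_is_j)\in(-1,1)$ for $i\ne j$, and $h_i=(K\,\E\mathbf Z)_i/s_i$. Since $m_i=\E[Z_i\mid\mathbf Z_{-i}]$ is the affine regression,
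\begin{equation}\label{eq:reg}
s_im_i=h_i+\sum_{j\ne i}R_{ij}s_jZ_j .
\end{equation}
By Lemma~\ref{lem:basic}(b), the triple $(s,R,h)$ determines $\PP$.

\emph{Step 2: a quadratic identity.} Suppose $R_{ij}\neq0$. Write
\[
s_im_i=R_{ij}s_jZ_j+u,\qquad s_jm_j=R_{ij}s_iZ_i+v,
\]
where $u=\sum u_kz_k$ and $v=\sum v_kz_k$, with $k\in\{0,\dots,n\}\setminus\{i,j\}$. Condition on all coordinates other than $i$ and $j$, and let $\mu_i,\mu_j$ be the conditional means of $s_iZ_i,s_jZ_j$. The conditional covariance of these two variables equals both $R_{ij}(s_j^2-\mu_j^2)$ and $R_{ij}(s_i^2-\mu_i^2)$. Hence $\mu_i^2-\mu_j^2=s_i^2-s_j^2$. Since $u=\mu_i-R_{ij}\mu_j$ and $v=\mu_j-R_{ij}\mu_i$, we obtain
\begin{equation}\label{eq:key}
u^2-v^2=(1-R_{ij}^2)(s_i^2-s_j^2).
\end{equation}
This holds on the support of a proper marginal, so we may compare coefficients:
\begin{equation}\label{eq:coef}
u_ku_l=v_kv_l\quad(k\ne l),\qquad \sum_k(u_k^2-v_k^2)=(1-R_{ij}^2)(s_i^2-s_j^2).
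\end{equation}

\emph{Step 3: the graph.} Join $i,j\in[n]$ if $R_{ij}\ne0$. This graph is connected, by Lemma~\ref{lem:basic}(c). Add a vertex $0$, joined to $i$ if $h_i\ne0$.

Suppose some $i\in[n]$ has degree at least three, and let $j\in[n]$ be a neighbor. Then $u$ has at least two nonzero coefficients, so $u$ and $v$ have the same support by \eqref{eq:coef}. Thus $i$ and $j$ have the same closed neighborhood. By connectedness, the edges form a complete graph on $[n]$ or on $\{0,\dots,n\}$, with $N\ge4$ vertices. This leaves four cases.

\emph{Case 1: every $i\in[n]$ has degree at most two.} The graph on $[n]$ is a cycle with $h=0$, or a path with $h$ supported on its ends. With the conventions used for rings, each $m_i$ is a linear form in $(z_{i-1},z_{i+1})$.

Suppose the support is not full. Then some support point $\mathbf z$ leaves the support when some coordinate $i$ is negated, so $m_i(\mathbf z)=z_i$. The pattern $(z_{i-1},-z_i,z_{i+1})$ therefore has probability zero. If $i$ is an end of the path, it does not cross its neighbor. Otherwise, as $m_i$ is odd, the opposite pattern also has probability zero. The other six patterns occur because all pairs cross, so we have a hexagon. Both alternatives are excluded.

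Thus $p>0$, and the conditional log-odds of $Z_i$ equal $2\operatorname{artanh}m_i$. This is again a linear form in $(z_{i-1},z_{i+1})$. So the only nonconstant monomials of $\log p$ are the $z_iz_{i+1}$, and $\PP$ is a ring.

\emph{Case 2: $N\ge5$.} For each pair $(i,j)$ there are at least three ratios $v_k/u_k$, and any two have product $1$. Hence $v=\pm u$, and $s_i=s_j$ by \eqref{eq:coef}. Negate coordinates $j\ne1$ so that $v=u$ for every pair $(1,j)$. This is possible because negating $z_j$ changes the sign for the pair $(1,j)$ and for no other pair $(1,k)$.

Now $h_j=h_1$ and $R_{1j}=R_{jk}=R_{1k}$ for all distinct $j,k\neq1$. So $(s,R,h)$ is invariant under permutations, and $\PP$ is exchangeable. Let $a=\E X_1$, let $\rho\in(-\frac1{n-1},1)$ be the common correlation, and put $\tau=\rho/(1-\rho)>-1/n$. The affine regressions are then given by \eqref{eq:urnreg}, and the chain rule gives \eqref{eq:urn}.

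\emph{Case 3: $N=4$ and $n=3$.} Put $r_i=R_{jk}\neq0$ for $\{i,j,k\}=\{1,2,3\}$. The first part of \eqref{eq:coef} reads $h_ir_j=h_jr_i$. So $h_i=s_0r_i$ for some $s_0\ne0$, and after negating all coordinates if necessary, $s_0>0$.

Put $t_i=s_i^2-s_0^2$ and $c_i=1-r_i^2>0$. The second part of \eqref{eq:coef} reads
\[
(c_i-c_j)\,t_k=c_k\,(t_i-t_j).
\]
The vector $t=c$ solves this system. A solution with $t_3=0$ has $t_1=t_2$ and $(c_1-c_2\pm c_3)t_1=0$ for both signs, so it is zero. Hence
\begin{equation}\label{eq:lambda}
s_i^2-s_0^2=\lambda'(1-r_i^2)\qquad(i=1,2,3)
\end{equation}
for some $\lambda'$. Dividing all the $s_i$ by $s_0$ turns \eqref{eq:reg} into \eqref{eq:E3}.

\emph{Case 4: $N=4$ and $n=4$.} Here $h=0$. The first part of \eqref{eq:coef}, for the pairs in $\{1,2,3\}$, gives $R_{14}/R_{23}=R_{24}/R_{13}=R_{34}/R_{12}$. For the pair $(3,4)$ it shows that this ratio is $\pm1$. After negating $z_4$ if necessary, opposite edges of the complete graph carry equal values of $R$.

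The computation of Case 3 now gives \eqref{eq:lambda} with any vertex $i$ in the role of $0$. So the three differences $s_j-s_i$ are all positive, all negative or all zero. As this holds for each $i$, the four numbers $s_i$ are equal.

Therefore $\PP$ is symmetric and invariant under the three double transpositions. These symmetries act transitively on the odd vertices, which thus have a common weight $w$. If $w=0$, then $Z_4$ is a function of the other coordinates, hence an affine one, contrary to Step 1. So $w>0$. Setting $\theta_{\mathbf v}=p(\mathbf v)/(p(\mathbf v)+w)$ gives \eqref{eq:E4}, and \eqref{eq:cubic} gives $\sum\theta_{\mathbf v}=4$.
\end{proof}

\begin{remark}\label{rem:E3}
Affine functions $m_i$ of the form \eqref{eq:reg}, with values in $(-1,1)$, are the conditional means of a positive measure if and only if they prescribe consistent odds ratios on each square face. The ratio prescribed by $m_i$ on an $(i,j)$-face is
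\[
1+\frac{4R_{ij}s_is_j}{(s_i-R_{ij}s_j)^2-u^2}.
\]
So \eqref{eq:key} implies consistency, and the functions in \eqref{eq:E3} satisfy \eqref{eq:key}.
\end{remark}

\subsection{Non-Full Support}

\begin{lemma}[Pairs with Three Values]\label{lem:nested}
Let $\PP$ be linear, and let $(Z_i,Z_j)$ take exactly three values. If $k$ crosses $i$ or $j$, then $Z_k$ is independent of $(Z_i,Z_j)$. In particular, $k$ crosses both.
\end{lemma}

\begin{proof}
After negations, the three values are $A=(-,-)$, $B=(-,+)$ and $C=(+,+)$. By symmetry, suppose that $k$ crosses $j$. The affine function $\E[Z_i\mid Z_j,Z_k]$ equals $-1$ at both points with $Z_j=-1$, so it does not depend on $Z_k$. Hence $Z_k$ has the same law given $B$ as given $C$, and this law is nondegenerate. It follows that $k$ crosses $i$. The same argument, applied to $\E[Z_j\mid Z_i,Z_k]$, shows that $Z_k$ has the same law given $A$ as given $B$.
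\end{proof}

\begin{lemma}\label{lem:tree}
A reduced irreducible linear measure is a tree, or has all pairs crossing.
\end{lemma}

\begin{proof}
In a reduced measure, a non-crossing pair takes exactly three values. By Lemma~\ref{lem:nested}, being equal or non-crossing is an equivalence relation on coordinates, and a class with at least two elements is uncorrelated with its complement. By Lemma~\ref{lem:basic}(c), such a class contains every coordinate.
\end{proof}

\begin{lemma}[Hexagons]\label{lem:hex}
Let $\PP$ be irreducible and linear, with all pairs crossing. If there is a hexagon, then up to permutations and negations $\PP$ is a frozen ring or a frozen $E_4$.
\end{lemma}

\begin{proof}
Let $J$ be a largest set whose support is $\mathcal C_r$, with $r=|J|\ge3$, up to permutations and negations.

\emph{The law of $\mathbf Z_J$ is symmetric.} For $i\in J$, the cycle has two edges in direction $i$, say $\{\mathbf v,\mathbf v'\}$ and $\{-\mathbf v,-\mathbf v'\}$. The affine function $\E[Z_i\mid\mathbf Z_{J\setminus\{i\}}]$ equals $z_i$ at all other vertices. These include an antipodal pair, so its constant term is zero. It is therefore odd, which gives $p_J(\mathbf v)/p_J(\mathbf v')=p_J(-\mathbf v)/p_J(-\mathbf v')$. So $p_J(\mathbf v)/p_J(-\mathbf v)$ is constant along the cycle, and it must equal $1$.

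\emph{Other coordinates.} Let $k\notin J$ be correlated with $\mathbf Z_J$. View $\E[Z_k\mid\mathbf Z_J]$ as a nonconstant cyclic sequence $(\ell_t)_{t\in\mathbb Z/2r\mathbb Z}$ in $[-1,1]$. As it is affine, $\ell_t+\ell_{t+r}=2c$ for some constant $c$. Call a value in $(-1,1)$ \emph{fractional}.

A \emph{half} is a set of $r$ consecutive vertices. It is an event of the form $\{Z_i=\pm1\}$ with $i\in J$. Given a half, the other $r-1$ coordinates of $J$ are the threshold functions of a path, and any two of them take exactly three values.

Suppose that, given some half, $k$ crosses one of these coordinates. By Lemma~\ref{lem:nested}, $Z_k$ is conditionally uncorrelated with all of them, so $\ell$ is constant and fractional on that half. The next half then contains two fractional values, so $k$ crosses a coordinate there too. Going around the cycle shows that $\ell$ is constant, a contradiction.

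Hence, in every half and for every cut of the path, $Z_k$ is constant on one side of the cut. Consider the longest initial segment on which $Z_k$ is constant, and apply this to the cut one vertex further. We find that on each half $\ell$ has the form
\[
(\epsilon,\dots,\epsilon,\ \xi,\ \epsilon',\dots,\epsilon'),\qquad \epsilon,\epsilon'\in\{\pm1\},\quad \xi\in[-1,1],
\]
where one of the two runs may be empty. It is not constant on any half, because $k$ crosses every $i\in J$ under $\PP$. The cycle has at most two fractional values and at least three antipodal pairs, so $c\in\{0,\pm1\}$. Since $\ell$ is not constant, $c=0$.

Suppose $\ell$ is monotone on some half. Up to sign and rotation, the cycle then reads: $\xi$, then $r-1$ values $1$, then $-\xi$, then $r-1$ values $-1$. As no half is constant, $\xi$ is fractional. So $Z_k$ splits two antipodal vertices, and the support of $\mathbf Z_{J\cup\{k\}}$ is a copy of $\mathcal C_{r+1}$. This contradicts the choice of $J$.

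Therefore, on every half, both runs are nonempty and $\epsilon=\epsilon'$. This gives $\ell_t=\ell_{t+r-1}=-\ell_{t-1}\in\{\pm1\}$ for all $t$. An alternating sequence has the required form only if $r=3$. After negations the hexagon is $\{z_1+z_2+z_3=\pm1\}$, and $Z_k=-(Z_1+Z_2+Z_3)$.

\emph{Conclusion.} Since all pairs cross, there is at most one such $k$. All remaining coordinates are uncorrelated with $\mathbf Z_J$, and hence with $Z_k$. By irreducibility, the set of coordinates is $J$ or $J\cup\{k\}$.
\end{proof}

\begin{lemma}[Two Layers]\label{lem:layers}
Let $\PP$ be irreducible and linear, with all pairs crossing. Suppose that a proper marginal $\mathbf X_J$, with $|J|=m\ge4$, is an urn whose support is the union of the layers $r-1$ and $r$. Then up to negations $\PP$ is uniform on a layer.
\end{lemma}

\begin{proof}
Since all pairs cross, $2\le r\le m-1$. Put $X_*=r-|\mathbf X_J|\in\{0,1\}$. The layers $r+1$ and $r-2$ have weight zero in \eqref{eq:urn}, which forces $a+r\tau=0$ and $1-a+(m-r+1)\tau=0$. So $\tau=-1/(m+1)$ and $a=r/(m+1)$, and $(\mathbf X_J,X_*)$ is uniform on a layer.

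Let $k\notin J$ be correlated with $\mathbf X_J$. Write $\ell=\E[X_k\mid\mathbf X_J]=c+\sum_{j\in J}c_jX_j$, and fix $i$ with $c_i\ne0$. For $j\in J\setminus\{i\}$, condition on the set of ones of $\mathbf X_{J\setminus\{i,j\}}$ being a given set $A$, with $|A|\in\{r-1,r-2\}$. Then $(X_i,X_j)$ takes exactly three values, and $\ell$ is not constant on them. By Lemma~\ref{lem:nested}, $k$ conditionally crosses neither $i$ nor $j$. Hence:
\begin{equation}\label{eq:triple}
\text{the three values of $\ell$ lie in $[0,1]$, and at least two of them lie in $\{0,1\}$.}
\end{equation}

A nonconstant triple $\xi$ and a translate $\xi+\delta$ with $\delta>0$ cannot both satisfy \eqref{eq:triple}. Indeed, $\xi$ would have two zeros and $\xi+\delta$ two ones, which forces $\delta=1$ and $\xi=0$. So $\sum_{l\in A}c_l$ depends only on $|A|$. One of $r-1$ and $r-2$ lies in $[1,m-3]$, so the $c_l$ with $l\notin\{i,j\}$ are equal. Varying $j$ shows that all $c_l$ with $l\ne i$ are equal. If they are nonzero, the same argument with another index in place of $i$ shows that they equal $c_i$.

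Thus $\ell=c'+\delta X_e$, with $\delta\ne0$ and $e\in\{i,*\}$. When $|A|=r-1$, two of the three points have $X_e=0$, so $c'\in\{0,1\}$. When $|A|=r-2$, two have $X_e=1$, so $c'+\delta\in\{0,1\}$. Therefore $X_k$ equals $X_e$ or $1-X_e$. Since all pairs cross, $e=*$ and there is at most one such $k$. By irreducibility, the set of coordinates is $J\cup\{k\}$.
\end{proof}

\begin{lemma}[Quadratic Relations]\label{lem:relations}
Consider a product of blocks from Theorem~\ref{thm:main} with no constant coordinate, with all pairs crossing and with no hexagon. If it has a quadratic relation, then some marginal on $m\ge4$ coordinates is an urn whose support is two adjacent layers.
\end{lemma}

\begin{proof}
Tensor products of linearly independent families are linearly independent, so some block has a quadratic relation. That block does not have full support. It is therefore not a ring, and it is not a tree, since a tree here is a single bit. Frozen blocks contain hexagons.

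Suppose the block is of type $E_3$. Its missing vertices are pairwise nonadjacent, and no two are antipodal. If two were at distance two, then after permutations and negations $Z_1=Z_2$ given $Z_3=1$. This gives $\E[Z_1\mid Z_2,Z_3]=Z_2+c(1-Z_3)$. This function is bounded by $1$ in absolute value on the full square, so $c=0$ and $Z_1=Z_2$, which is excluded. Hence at most one vertex is missing. Its indicator has degree three, so there is no quadratic relation.

If the support of a block contains a square face in every pair of directions, then second and first differences show that it has no quadratic relation. This covers $E_4$, which misses at most one antipodal pair. It also covers urns with at least three layers, since by \eqref{eq:urn} the support of an urn is an interval of layers.

So the block is an urn with one or two layers. If it has one layer, deleting a coordinate gives two. With all pairs crossing, two layers require $m\ge3$, and $m=3$ would be a hexagon.
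\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:equiv} and Proposition~\ref{prop:suff}, the listed measures are Parseval.

For the converse, we show by induction on $d$ that every linear measure is in the list. By Lemma~\ref{lem:basic}(a), we may assume that $\PP$ is reduced and irreducible. By Lemma~\ref{lem:tree}, we may assume that $d\ge2$ and that all pairs cross. By Lemma~\ref{lem:hex}, we may assume that there is no hexagon.

If no proper marginal has a quadratic relation, Proposition~\ref{prop:generic} applies. Otherwise, take a proper marginal that has one. It is reduced, so by induction it is a product of listed blocks, up to permutations and negations. Lemmas~\ref{lem:relations} and~\ref{lem:layers} then show that, up to negations, $\PP$ is uniform on a layer, which is an urn.
\end{proof}

\subsection{The Fourier Basis}

\begin{lemma}\label{lem:tilt}
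If $q$ is a nonnegative multiple of a linear measure, then so are $q^0$ and $q^1$.
\end{lemma}

\begin{proof}
The measure $q^0$ is a marginal. If the last coordinate is constant, or is a copy of another one up to sign, then $q^1=0$. Otherwise the operation changes only the block containing that coordinate, and we use Theorem~\ref{thm:main}.
\begin{itemize}
\item For a tree, $q^1$ charges at most one point. Two charged points would differ in some coordinate, which would then cross the last one.
\item For an urn, $q^1$ is proportional to $\prod_{t=1}^{|\mathbf y|}(a+t\tau)\prod_{t=1}^{n-1-|\mathbf y|}(1-a+t\tau)$ for $\mathbf y\in\{0,1\}^{n-1}$. These weights sum to $\prod_{t=2}^n(1+t\tau)$. If $n\ge2$ and $q^1\ne0$, they give the urn with parameters $(a+\tau)/(1+2\tau)$ and $\tau/(1+2\tau)$.
\item For a ring, summing out a spin and multiplying by $1-m_q^2$ both contribute a positive function of the product of its two neighbors. The result is a ring.
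\item For a frozen ring, $q^1$ charges two antipodal points, so it reduces to a single bit.
\item For $E_3$, two bits remain. For $E_4$, a symmetric measure on three bits remains. For frozen $E_4$, $q^1=0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
By Lemma~\ref{lem:tilt}, every $m_{q_{t,S}}$ can be chosen affine. So $\phi_S\in\Pol_{|S|}$.

Any function on $\{\pm1\}^t$ can be written uniquely as $f=g+(z_t-m_q)h$, with $g$ and $h$ functions of the first $t-1$ coordinates. Moreover,
\[
\sum qf^2=\sum q^0g^2+\sum q^1h^2 .
\]
Iterating this step gives a unique expansion $f=\sum_Sc_S\phi_S$ on the whole cube, with $\|f\|^2=\sum_Sq_{0,S}\,c_S^2$. Orthogonality follows by polarization.

If $f$ has degree at most $k$, then $h$ has degree at most $k-1$. As $m_q$ is affine, $g$ has degree at most $k$. By induction, $c_S=0$ for $|S|>k$. Hence the $\phi_S$ with $|S|\le k$ span $\Pol_k$, and those with $|S|=k$ span $\Pol_k\ominus\Pol_{k-1}=W_k$.

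Each of the $d$ stages performs $O(2^d)$ operations on the tables of $f$ and $q$. The values of $m_q$ where $q^0=0$ do not affect the coefficients with $q_{0,S}>0$, so they may be set to zero in this computation.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:xai}]
If $\Pi_1\psi_S=0$ for all shattered $S$ with $|S|\ge2$, then Theorem~\ref{thm:equiv}(iii) holds by Lemma~\ref{lem:VS}. So $\Pi_1\psi_S\ne0$ for some such $S$. Since $\psi_S\perp\Pol_1(S)$ and $\langle\psi_S,\Pi_1\psi_S\rangle>0$, we have $\Pi_1\psi_S\notin\Pol_1(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
(a) Two indicators of the same feature take exactly three values, while indicators of different features cross. Under a Parseval measure, Lemmas~\ref{lem:nested} and~\ref{lem:basic}(c) then give independence. Conversely, independent features give a product of trees.

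(b) The measure is irreducible and has full support, so it is Parseval exactly when, up to permutations and negations, it is a ring or an urn with $\tau\ne0$. For such an urn, the conditional log-odds of a coordinate, given that $k$ others equal one, are
\[
\log(a+k\tau)-\log\big(1-a+(d-1-k)\tau\big).
\]
For an Ising model they would be affine in $k\in\{0,\dots,d-1\}$. Their derivative in $k$ takes each value at most twice, so Rolle's theorem rules this out. The rings are exactly the stated models, since the couplings and fields of an Ising model are determined by its law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
If $\PP$ is in the list, the self-adjoint operator $G$ preserves each $\Pol_k$ by Theorem~\ref{thm:equiv}(v). So each $\Pol_k$ is spanned by eigenfunctions.

If $\Pol_1$ is spanned by eigenfunctions, then $\E[Z_i\mid\mathbf Z_{-i}]=d\,GZ_i-(d-1)Z_i$ is affine.

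Finally, suppose that these conditional means are affine, and let $K$ be the inverse covariance matrix. Then $(K(\mathbf Z-\E\mathbf Z))_i$ has conditional mean zero given $\mathbf Z_{-i}$, and hence given $\mathbf Z_T$ whenever $i\notin T$. This is a linear system for $\E[\mathbf Z_{T^c}\mid\mathbf Z_T]$, with invertible matrix $K_{T^cT^c}$ and right-hand side affine in $\mathbf Z_T$. So $\PP$ is linear, and it is in the list.
\end{proof}

\end{document}
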